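\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Minimum-Dissipation Optimal Control of Bloch Spins for Frequency Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this letter, we find the least dissipation with which spins $1/2$, relaxing independently according to the Bloch equations, can measure a small resonance offset. For any number of spins and any pulses, couplings and noiseless auxiliary systems, the quantum Fisher information $F$ and the entropy production $\Sigma$ satisfy $F\le T_2^2\Sigma/2$. The constant is optimal for all relaxation times and nonzero temperatures. When longitudinal relaxation is absent, we also obtain the optimal trade-off with the duration, and show that $N$ fully polarized spins under unrestricted Hamiltonian control, with no auxiliary system, have optimal information $(\frac12\ln2+o(1))NT_2^2$ per shot. For a general finite-dimensional Markovian sensor with local detailed balance, a bound $F\le c\Sigma$ exists if and only if a finite linear system is solvable. No such bound exists for purely dephasing spins larger than $1/2$.
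\end{abstract}

\maketitle

\section{Introduction}

A central aim of optimal control in Nuclear Magnetic Resonance (NMR) is to find the limits that relaxation places on the sensitivity of an experiment, together with pulses that reach them \cite{ROPE,CROP}. Stefanatos and Li \cite{SL} determined the least energy needed to rotate one resonant spin with a prescribed loss of magnetization, and pointed to longitudinal relaxation and field inhomogeneity as the next effects to include. In this letter, we include longitudinal relaxation and an unknown resonance offset, and ask what it costs to measure that offset with any number of coupled spins.

The cost in \emph{time} is well understood. Huelga et al.\ \cite{Huelga} posed the problem for $N$ dephasing spins, and Escher, de Matos Filho and Davidovich \cite{Escher} bounded the Fisher information $F$ gathered in time $\tau$ by $N\tau T_2/2$. Demkowicz-Dobrza\'nski, Czajkowski and Sekatski \cite{DCS} and Zhou et al.\ \cite{ZZPJ} characterized the Markovian sensors for which a bound linear in $\tau$ survives arbitrary control. On the thermodynamic side, Chu and Cai \cite{Chu} related $F$ to the heat of erasing the measurement record. Yoshimura and Hamazaki \cite{YH} bounded the dissipation needed to maintain a sensitive Gaussian state, and Ptaszy\'nski, Aslyamov and Esposito \cite{PAE} bounded the response of classical currents to changes of transition rates by the entropy production.

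Less is known when time is free but fresh polarization is not. Zhou \cite{Zhou} proved that $F$ stays bounded for one dephasing qubit under unitary control. Hecht et al.\ \cite{Hecht} improved on the Ramsey experiment by a factor $1.19$ in $F$ for pure dephasing, and asked for the optimal control. Tamer, Zeytino\u{g}lu and M\"ustecapl{\i}o\u{g}lu \cite{Tamer} reached $1.60$ numerically.

We show that, for independently relaxing spins $1/2$, every unit of Fisher information costs at least $2/T_2^2$ of entropy, and that this price can be approached. For pure dephasing, full initial polarization and no auxiliary system, the optimal gain over the Ramsey experiment tends to $\frac12e^2\ln2\approx2.56$ as $N\to\infty$. For $N=1$ it is $e^2/4\approx1.85$, and the pulse is a limit of the one found by Khaneja et al.\ \cite{ROPE} for coherence transfer. We also give the counterpart of the criterion of \cite{DCS,ZZPJ} with entropy in place of time.

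Section 2 states the control problem. Section 3 contains its solution and ends with a summary of the results. Section 4 applies them to polarized spins, to the pulse energy of a thermal sample, and to higher spins.

\section{Frequency Measurement with Dissipative Bloch Systems}

With an offset $\omega$ and controls $u_x,u_y$, the magnetization $\mathbf r=(x,y,z)$ obeys
\begin{equation}\label{bloch}
\begin{aligned}
\dot x&=-Rx-\omega y-u_yz,\\
\dot y&=-Ry+\omega x+u_xz,\\
\dot z&=\gamma(z_0-z)+u_yx-u_xy .
\end{aligned}
\end{equation}
Here $R=1/T_2>0$, $\gamma=1/T_1\in[0,2R]$ and $z_0=\tanh\beta$, where $2\beta<\infty$ is the Zeeman splitting in units of $k_BT$. The system of \cite{SL} has $\omega=\gamma=0$.

To let the spins cooperate, we pass to the density matrix of $N$ identical $d$-level \emph{sensors} and a finite-dimensional \emph{auxiliary system}, which feels neither the offset nor the relaxation:
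\begin{equation}\label{master}
\begin{aligned}
\dot\rho&=-i\Big[H(t)+\omega\sum_kG_k,\rho\Big]+\sum_k\mathcal D_k\rho,\\
\mathcal D\rho&=\sum_a\Big(A_a\rho A_a^\dagger-\tfrac12\{A_a^\dagger A_a,\rho\}\Big).
\end{aligned}
\end{equation}
The index $k$ means that the Hermitian operator $G$, or the map $\mathcal D$, acts on sensor $k$. As in (\ref{bloch}), the control does not alter the relaxation. We assume \emph{local detailed balance}: there are an involution $a\mapsto\bar a$ of the finitely many jumps and real numbers $s_a$, the entropies passed to the lattice, with
\begin{equation}\label{ldb}
A_{\bar a}=e^{-s_a/2}A_a^\dagger,\qquad s_{\bar a}=-s_a .
\end{equation}
Let $X,Y,Z$ be the Pauli matrices and $\sigma_\pm=(X\pm iY)/2$. A \emph{Bloch spin} is the sensor with
\begin{equation}\label{spin}
G=Z/2,\quad A_\pm=\sqrt{\gamma(1\pm z_0)/2}\,\sigma_\pm,\quad A_0=\tfrac12\sqrt{2R-\gamma}\,Z,
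\end{equation}
and $s_\pm=\pm2\beta$, $s_0=0$. For $H=-(u_xX+u_yY)/2$ it reproduces (\ref{bloch}).

An \emph{experiment} is a choice of $N$, an auxiliary system, an initial state, a duration $\tau$ and an integrable Hamiltonian $H(t)$ on the whole system, all independent of $\omega$. Intermediate measurements and feedback can be modelled by storing outcomes in the auxiliary system. Any known part of the offset can be absorbed in $H$, so we evaluate everything at $\omega=0$ and write a prime for $\partial/\partial\omega$. The quantum Fisher information of the final state is
\begin{equation}\label{F}
F=\sup_{L=L^\dagger}\big[\,2\tr(\rho'L)-\tr(\rho L^2)\,\big].
\end{equation}
Its inverse is the least variance of a locally unbiased estimate of $\omega$, over all measurements \cite{BC}. Being a supremum of linear functions, $F$ is lower semicontinuous in $(\rho,\rho')$. With $S(\rho)=-\tr\rho\ln\rho$, the entropy production \cite{Spohn} is
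\begin{equation}\label{Sigma}
\Sigma=S(\rho(\tau))-S(\rho(0))+\int_0^\tau\sum_{k,a}s_a\tr\big(A_{a,k}\,\rho\,A_{a,k}^\dagger\big)\,dt .
\end{equation}

The problem is the following. Among all experiments that deliver a specified $F$, how small can $\Sigma$ be, and which controls approach the minimum?

\section{Derivation of the Optimal Bounds and Controls}

We first reduce the problem to an inequality at a single instant. Fix one sensor, drop its index, and regard everything else as auxiliary. Let $\rho$ have full rank, with eigenvalues $\lambda_i$, and take matrix elements in its eigenbasis. The sensor contributes $\sum_{a,i,j}|(A_a)_{ij}|^2\lambda_jt_{aij}$ to $\dot\Sigma$, where $t_{aij}=s_a+\ln(\lambda_j/\lambda_i)$. Pairing $(a,i,j)$ with $(\bar a,j,i)$, we write this contribution as
\begin{equation}\label{Pi}
\Pi=\frac12\sum_{a,i,j}|(A_a)_{ij}|^2(\lambda_j-e^{-s_a}\lambda_i)\,t_{aij}.
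\end{equation}
As is customary in stochastic thermodynamics \cite{SST,VS}, we compare it with
\begin{equation}\label{I}
I=\sum_{a,i,j}|(A_a)_{ij}|^2\,\frac{(\lambda_j-e^{-s_a}\lambda_i)^2}{\lambda_j+e^{-s_a}\lambda_i}.
\end{equation}
Corresponding terms have ratio $(t/2)\coth(t/2)$, so
\begin{equation}\label{compare}
I\le\Pi\le\big(1+\tfrac12\max|t_{aij}|\big)I .
\end{equation}
Define
\begin{equation}
J_a=A_a\rho-e^{-s_a}\rho A_a,\qquad
\|K\|_a^2=\tr(K\rho K^\dagger)+e^{-s_a}\tr(K^\dagger\rho K).
\end{equation}
Since $\|K\|_a^2=\sum_{i,j}|K_{ij}|^2(\lambda_j+e^{-s_a}\lambda_i)$, the Cauchy--Schwarz inequality shows that $I$ is the smallest constant for which
\begin{equation}\label{CS}
\Big|\sum_a\tr(J_a^\dagger K_a)\Big|^2\le I\sum_a\|K_a\|_a^2
\end{equation}
holds for all matrices $K_a$. A norm without subscript will be the Hilbert--Schmidt norm.

Next, for Hermitian $L$, let
\begin{equation}
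g=\tr\big(\rho\,i[G,L]\big),\qquad
q=\sum_a\tr\big([A_a,L]\rho[A_a,L]^\dagger\big)=\frac12\sum_a\big\|[A_a,L]\big\|_a^2,
\end{equation}
where the last equality uses (\ref{ldb}). We differentiate $F$ along the evolution, as in Wan and Lasenby \cite{WL}. The maximizer in (\ref{F}) solves $\rho L+L\rho=2\rho'$, and may be held fixed during the differentiation. If $\mathcal L$ is the generator (\ref{master}) at $\omega=0$, then $\dot\rho'=\mathcal L\rho'-i\sum_k[G_k,\rho]$, and
\[
\mathcal L^*(L^2)-L\mathcal L^*(L)-\mathcal L^*(L)L=\sum_{k,a}[A_{a,k},L]^\dagger[A_{a,k},L].
\]
Therefore
\begin{equation}\label{rates}
\dot F=\sum_k(2g_k-q_k),\qquad \dot\Sigma=\sum_k\Pi_k,\qquad F(0)=0 .
\end{equation}
Full rank is preserved in time, because the no-jump part of the evolution is conjugation by an invertible matrix. Our upper bounds on $F$ extend to all initial states by approximation, since $F$ is lower semicontinuous and (\ref{Sigma}) is continuous.

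Conversely, all the rates in (\ref{rates}) can be realized. For every full-rank state $\rho$ of one sensor and an auxiliary system, every Hermitian $L$ and every $\delta>0$, there is an experiment with
\begin{equation}\label{realize}
\frac F{N\tau}\ge2g-q-\delta,\qquad \frac\Sigma{N\tau}\le\Pi+\delta .
\end{equation}
The construction uses squeezing, as do \cite{UK,ZJ}, but we must also account for its entropy. Call the sensor with its auxiliary system a unit, of dimension $D$. Let $\Phi_\omega$ be its evolution for time $\tau$ with $H=0$, and put $L_\omega=\Phi_\omega^*(L)$. On $N$ units, $\Lambda=\sum_kL_0^{(k)}$ has at most $(N+1)^D$ distinct eigenvalues $\lambda$, with spectral projections $P_\lambda$. Let $f_\lambda(\xi)$ be the square root of the normal density of mean $\lambda$ and variance $\sqrt N$. We adjoin the span of the $f_\lambda$ to the auxiliary system as a pointer, and start from the image of $\rho^{\otimes N}$ under the isometry $\sum_\lambda P_\lambda\otimes|f_\lambda\rangle$.

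This state has entropy $NS(\rho)$. Since $\langle f_\lambda|f_\mu\rangle=e^{-(\lambda-\mu)^2/(8\sqrt N)}$, the marginal $\bar\rho$ of each unit is the average of $e^{-i\vartheta L_0}\rho e^{i\vartheta L_0}$ over a centered normal $\vartheta$ of variance $1/(4\sqrt N)$. Hence $\bar\rho\to\rho$ as $N\to\infty$. Evolve with $H=0$ and consider $O=\sum_kL^{(k)}-\xi$. In the Heisenberg picture $O^2$ becomes $(\Lambda-\xi)^2+\sum_k[\Phi_0^*(L^2)-L_0^2]^{(k)}$, so
\[
\langle O\rangle'=N\tr(\bar\rho L_0'),\qquad
\langle O^2\rangle=\sqrt N+N\tr\big(\bar\rho\,[\Phi_0^*(L^2)-L_0^2]\big).
\]
Compressing $O$ to the span of the $f_\lambda$ keeps its mean and does not increase its second moment. Thus (\ref{F}) gives $\liminf_NF/N\ge\tau(2g-q)+O(\tau^2)$. By subadditivity, the final entropy is at most $NS(\Phi_0\bar\rho)+D\ln(N+1)$. The integral in (\ref{Sigma}) depends only on $\bar\rho$, so $\limsup_N\Sigma/N\le\tau\Pi+O(\tau^2)$. Taking $\tau$ small and then $N$ large proves (\ref{realize}).

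From (\ref{rates}) and (\ref{realize}), for any $c\ge0$,
\begin{equation}\label{equiv}
F\le c\Sigma\ \text{ in all experiments}\iff 2g-q\le c\Pi\ \text{ for all }\rho>0,\ L=L^\dagger .
\end{equation}
We treat Bloch spins first and return to general sensors afterwards.

\subsection{Unbounded Duration}

The key step is to recover the signal $g$, which comes from the Hamiltonian, from the matrices $J_a$, which describe the relaxation. Expanding the product and discarding two real terms, we find
\[
\im\tr\big(J_a^\dagger[A_a,L]\big)=\frac1{2i}\tr\big(\rho\,[A_a^\dagger A_a-e^{-s_a}A_aA_a^\dagger,L]\big).
\]
For the jumps $a=\pm$ in (\ref{spin}), the first operator in the last commutator is $\pm\gamma(z_0-Z)/2$. With $K_\pm=\mp i[A_\pm,L]$ we thus have
\begin{equation}
\re\tr(J_\pm^\dagger K_\pm)=\gamma g/2 .
\end{equation}
For the remaining jump take $K_0=iZ[A_0,L]$. Since $Z^2=1$, the commutator $[Z,L]$ anticommutes with $Z$. Hence $\|K_0\|_0=\|[A_0,L]\|_0$ and
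\begin{equation}
\tr(J_0^\dagger K_0)=\frac{2R-\gamma}4\tr\big((\rho-Z\rho Z)\,i[Z,L]\big)=(2R-\gamma)g .
\end{equation}
The three real parts add up to $2Rg$, while $\sum_a\|K_a\|_a^2=2q$. Therefore (\ref{CS}) gives
\begin{equation}\label{key}
2R^2g^2\le qI,\qquad\text{and so}\qquad 2g-q\le\frac I{2R^2}.
\end{equation}
Together with (\ref{compare}) and (\ref{rates}), this yields
\begin{equation}\label{main}
F\le\tfrac12T_2^2\,\Sigma .
\end{equation}

We now approach equality for arbitrary $\gamma$ and $\beta$, using one Bloch spin and two auxiliary spins labelled $1,2$. Let $\rho_*=[(1+z_0Z)/2]^{\otimes3}$ and
\[
B_1=\sigma_+^{(1)}\sigma_-^{(2)},\qquad B_2=\sigma_+Z^{(1)}\sigma_-^{(2)},\qquad
H=iu(t)\big(\sigma_-\sigma_+^{(1)}-\sigma_+\sigma_-^{(1)}\big).
\]
All three operators commute with $\rho_*$, and $-i[H,B_1]=uB_2$, $-i[H,B_2]=-uB_1$. The offset and relaxation terms of (\ref{master}) annihilate $\rho_*$ and $\rho_*B_1$, and multiply $\rho_*B_2$ by $-(R+i\omega)$. So $\rho=\rho_*[1+\epsilon(\zeta B_1+\eta B_2+\mathrm{h.c.})]$ solves (\ref{master}) if
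\begin{equation}\label{planar}
\dot\zeta=-u\eta,\qquad\dot\eta=-(R+i\omega)\eta+u\zeta .
\end{equation}
This is the planar system of \cite{SL} with a complex relaxation rate. We apply the minimum-energy pulse of that paper for vanishing final magnetization (their $\kappa=0$), which as a function of time is $u=R\sech Rt$. By substitution, the solution leaving $(1,0)$ at $t=-\infty$ is
\[
\zeta=\frac{R+i\omega-R\tanh Rt}{2R+i\omega},\qquad\eta=\frac{R\sech Rt}{2R+i\omega}.
\]
At $t=+\infty$ we have $\rho=\rho_*$, $\zeta'=i/(2R)$ and $\eta'=0$. Since $\tr(\rho_*\{B_1,B_1^\dagger\})=(1-z_0^2)/2$, it follows that $F=\epsilon^2(1-z_0^2)/(8R^2)$. Because $[H,\rho_*]=0$, the entropy production is the decrease of the relative entropy $S(\rho\|\rho_*)$, which is $\epsilon^2(1-z_0^2)/4+O(\epsilon^3)$. Thus $F/\Sigma\to T_2^2/2$ as $\epsilon\to0$.

The pulse may be restricted to $|t|\le\tau/2$. This introduces an exponentially small error in the initial values of $\zeta,\eta,\zeta',\eta'$. The flow (\ref{planar}) is a contraction, so the error grows by a factor of at most $1+\tau$ and vanishes as $\tau\to\infty$.

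\subsection{Bounded Duration}

In this subsection and the next, $\gamma=0$. The numbers $w_{ij}=|Z_{ij}|^2(\lambda_i+\lambda_j)/2$ sum to one. With $v_{ij}=(\lambda_i-\lambda_j)^2/(\lambda_i+\lambda_j)^2$, Eqs.\ (\ref{Pi}) and (\ref{I}) become
\[
I=R\sum w_{ij}v_{ij},\qquad\Pi=R\sum w_{ij}\varphi(v_{ij}),
\]
where $\varphi(v)=\sqrt v\artanh\sqrt v=\sum_{n\ge1}v^n/(2n-1)$ is increasing and convex. We apply Jensen's inequality to the average over $i,j$, the spins and time, and use (\ref{rates}) and (\ref{key}). Defining $\chi\ge0$ by the first equation below, we obtain $\chi<1$ and
\begin{equation}\label{tradeoff}
\frac F{N\tau}=\frac{T_2}2\chi^2,\qquad\frac\Sigma{N\tau}\ge\frac1{T_2}\,\chi\artanh\chi .
\end{equation}
The choice $\rho=(1+\chi X)/2$, $L=\chi Y/(2R)$ gives $2g-q=\chi^2/(2R)$ and $\Pi=R\chi\artanh\chi$. By (\ref{realize}), every point of the boundary curve in (\ref{tradeoff}) is a limit of experiments.

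\subsection{No Auxiliary System}

Now let the $N$ spins be alone, each starting with polarization $r\in(0,1]$, so that $\rho(0)=[(1+rZ)/2]^{\otimes N}$. Let $F_N(r)$ be the supremum of $F$ over all durations and Hamiltonians. Without fresh spins, the entropy that the system can absorb is a finite budget, as in \cite{BGH}. Here $\Sigma=S(\rho(\tau))-S(\rho(0))$ and $S\le N\ln2$, so (\ref{main}) gives
\begin{equation}\label{ceiling}
F_N(r)\le\tfrac12NT_2^2\,\nu(r),\qquad
\nu(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r).
\end{equation}
We examine one spin and many spins separately, with time rescaled so that $R=1$.

\subsubsection{$N=1$}

For one spin, (\ref{I}) gives $I=x^2+y^2=-\frac12\,d|\mathbf r|^2/dt$. By (\ref{rates}) and (\ref{key}),
\begin{equation}
F\le\big(r^2-|\mathbf r(\tau)|^2\big)/4 .
\end{equation}
Put $\mu=e^{-|t|}/\sqrt2$ and $w=\sqrt{1-e^{-2|t|}}$, and apply the integrable pulse
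\begin{equation}\label{pulse}
(u_x,u_y)=\begin{cases}(0,-2\mu/w),&t<0,\\(-2\mu/w,0),&t>0.\end{cases}
\end{equation}
This is the weak-coupling limit of the relaxation-optimized pulse of \cite{ROPE}, where the two lines of a doublet play the part of two nearby offsets. Substitution in (\ref{bloch}) and in its derivative with respect to $\omega$ verifies the solution
\[
\begin{array}{lll}
\mathbf r=r(\mu,0,w),&\quad\mathbf r'=\frac r2(0,\mu,0),&\quad t\le0,\\[2pt]
\mathbf r=r(\mu,0,0),&\quad\mathbf r'=\frac r2(0,\mu,w),&\quad t\ge0 .
\end{array}
\]
It leads from $\mathbf r=(0,0,r)$, $\mathbf r'=0$ to $\mathbf r=0$, $\mathbf r'=(0,0,r/2)$, where $F=r^2/4$. Truncation works as for (\ref{planar}). Hence $F_1(r)=r^2/4$.

\subsubsection{$N\to\infty$}

Since $\nu(r)=r^2/2+O(r^4)$, the pulse (\ref{pulse}) nearly saturates (\ref{ceiling}) at small polarization. We therefore dilute the polarization over a block of spins, apply the pulse, compress the result, and reuse the rest of the block. The dilution reverses the cooling procedure of Schulman and Vazirani \cite{SV}. Its target is a Hamming ball, the standard extremal example for the level-1 inequality \cite{OD}.

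Call a pair $(\rho,\rho')$ attainable if it is a limit of final pairs of experiments on the $N$ spins. Its information is at most $F_N(r)$, by lower semicontinuity. Each control segment acts continuously on pairs, so limits of such segments preserve attainability. A diagonal pair is a probability distribution on strings of bits $\pm1$, given to first order in $\omega$, and bits on which no pulse acts do not change. We can therefore perform three operations:
\begin{enumerate}
\item[(i)] permute the strings, by a fast unitary;
\item[(ii)] erase a bit, that is, replace it by an independent fair bit, by a fast $\pi/2$ pulse and a long delay;
\item[(iii)] replace a bit $b$ by a random bit of mean $\omega b/2$, by the pulse (\ref{pulse}).
\end{enumerate}

Fix $0<\epsilon<r$ and $\nu(\epsilon)/\nu(r)<\alpha<1$. Form a block of $m$ bits, of which $n=\lceil\alpha m\rceil$ are unused and the others are erased. Below, $o(1)$ refers to $m\to\infty$. By the law of large numbers, a set of $e^{m[\ln2-\alpha\nu(r)+o(1)]}$ strings carries probability $1-o(1)$. The strings with $M=\sum_kb_k\ge\epsilon m$ are more numerous, since there are $e^{m[\ln2-\nu(\epsilon)+o(1)]}$ of them. After a permutation, the means $p_k$ of the bits therefore satisfy $\sum_kp_k\ge(\epsilon-o(1))m$. Operation (iii) on every bit of the block then produces the distribution
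\[
2^{-m}(1+\omega\ell),\qquad\ell=\tfrac12\sum_kp_kb_k .
\]

Order the strings by $M$ and cut the list into $2^n$ consecutive cells of equal size. Let $\tilde M$ be the average of $M$ over the cell. Since $M$ takes $m+1$ values, $\tilde M=M$ outside at most $m$ cells. Averaging over uniform strings,
\[
\langle\tilde M^2\rangle\le m,\qquad\langle\ell\tilde M\rangle=\tfrac12\sum_kp_k+O(m^32^{-n}).
\]
With $L=\epsilon\tilde M/2$ in (\ref{F}), the label of the cell alone carries information at least $(\epsilon^2/4-o(1))m$. We permute this label into $n$ bits and leave it there. The other $m-n$ bits are erased and joined to $n$ unused ones to form the next block.

The labels are independent, so their informations add, and there are at least $(N-m)/n$ of them. Letting $N\to\infty$ and then $m\to\infty$ gives $\liminf F_N(r)/N\ge\epsilon^2/(4\alpha)$. Finally, let $\alpha\to\nu(\epsilon)/\nu(r)$ and then $\epsilon\to0$. The lower bound tends to $\nu(r)/2$, which matches (\ref{ceiling}).

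\subsection{General Sensors}

The proof of (\ref{key}) used identities special to spin $1/2$. We now find exactly which sensors obey a bound of the form (\ref{main}). For a $d\times d$ matrix $V$, let
\[
\Delta_a(V)=A_aV-e^{-s_a/2}VA_a,\qquad\mathcal K=\bigcap_a\ker\Delta_a .
\]
Consider the following condition: \emph{there are complex-linear maps $\mathcal N_a$ on the $d\times d$ matrices, vanishing on $\mathcal K$, such that for all $V,W$}
\begin{equation}\label{criterion}
-i[G,VW^\dagger]=\sum_a\Big(\big[V\mathcal N_a(W)^\dagger,A_a\big]+\big[A_a^\dagger,\mathcal N_a(V)W^\dagger\big]\Big).
\end{equation}
It is enough to let $V,W$ run through a basis, so this is a finite system of real-linear equations for the $\mathcal N_a$.

Suppose that the condition holds. Since the $\mathcal N_a$ vanish on $\mathcal K$, there is a constant $C$ with $\sum_a\|\mathcal N_a(V)\|^2\le C\sum_a\|\Delta_a(V)\|^2$. This inequality and (\ref{criterion}) remain true when all maps are tensored with the identity of an auxiliary system, as one sees block by block. Take $V=W=\rho^{1/2}$, multiply (\ref{criterion}) by $L$ and take the trace. We obtain
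\[
g=2\re\sum_a\tr\big(\mathcal N_a(V)^\dagger[A_a,L]V\big),\qquad q=\sum_a\big\|[A_a,L]V\big\|^2 .
\]
Completing the square gives
\[
2g-q\le4\sum_a\|\mathcal N_a(V)\|^2
\le4C\sum_{a,i,j}|(A_a)_{ij}|^2\big(\sqrt{\lambda_j}-\sqrt{e^{-s_a}\lambda_i}\,\big)^2\le4CI .
\]
Hence $F\le4C\Sigma$ in all experiments.

Suppose instead that the condition fails. Choose a basis $V_1,\dots,V_{d^2}$ of the matrices that extends a basis of $\mathcal K$. Take an auxiliary system of dimension $d^2$, and form the rectangular matrix $V=\sum_jV_j\otimes|j\rangle$. Let $P$ project onto those $|j\rangle$ for which $V_j\notin\mathcal K$. Read block by block, the failure says that $-i[G,VV^\dagger]$ lies outside the real subspace
\[
\Big\{\sum_a\big([VN_a^\dagger,A_a]+\mathrm{h.c.}\big):\ N_a=PN_a\Big\},
\]
where the $N_a$ have the same shape as $V$. Choosing a Hermitian $L$ orthogonal to this subspace but not to $-i[G,VV^\dagger]$, and scaling it, we get
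\begin{equation}\label{dual}
\tr\big(V^\dagger i[G,L]V\big)=1,\qquad P[A_a,L]V=0\quad\text{for all }a .
\end{equation}
The matrix $Q=1-P+\epsilon P$ commutes with $G$ and the $A_a$. Put
\[
V_\epsilon=QV,\qquad L_\epsilon=Q^{-1}LQ^{-1},\qquad\rho_\epsilon=V_\epsilon V_\epsilon^\dagger+\epsilon^4\,1 .
\]
We need not normalize $\rho_\epsilon$, since $g,q,\Pi$ are all homogeneous of degree one in $\rho$. By (\ref{dual}), $[A_a,L_\epsilon]V_\epsilon=[A_a,L]V$. Also $\|L_\epsilon\|=O(\epsilon^{-2})$. So the pair $(\rho_\epsilon,L_\epsilon)$ has $g=1$ and $q=O(1)$ as $\epsilon\to0$.

On the other hand, $\Delta_a(V_\epsilon)=O(\epsilon)$, and (\ref{ldb}) gives
\[
J_a=\Delta_a(V_\epsilon)V_\epsilon^\dagger-e^{-s_a/2}V_\epsilon\Delta_{\bar a}(V_\epsilon)^\dagger+O(\epsilon^4).
\]
Each of $\|KV_\epsilon\|$, $\|V_\epsilon^\dagger K\|$ and $\epsilon^2\|K\|$ is at most a constant times $\|K\|_a$. Hence $|\tr(J_a^\dagger K)|\le O(\epsilon)\|K\|_a$, and the minimality of $I$ in (\ref{CS}) gives $I=O(\epsilon^2)$. The eigenvalues of $\rho_\epsilon$ lie between $\epsilon^4$ and a constant, so (\ref{compare}) yields
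\begin{equation}\label{small}
\Pi=O\big(\epsilon^2\ln(1/\epsilon)\big).
\end{equation}
After multiplying $L_\epsilon$ by a small fixed number, $2g-q$ stays above a positive constant while $\Pi\to0$. By (\ref{equiv}), no bound $F\le c\Sigma$ holds.

\subsection{Summary of the results}

\noindent\textbf{Theorem.} \emph{For the experiments defined in Section 2, the following hold.}
\begin{itemize}
\item \emph{Bloch spins, $0\le\gamma\le2R$, $\beta<\infty$.} Every experiment satisfies $F\le T_2^2\Sigma/2$. For each $R,\gamma,\beta$ the constant is optimal, already for one spin with two auxiliary spins.
\item \emph{Bloch spins, $\gamma=0$.}
\begin{enumerate}
\item Every experiment satisfies (\ref{tradeoff}), and each point of that curve with $0\le\chi<1$ is a limit of experiments.
\item With no auxiliary system, initial polarization $r\in(0,1]$, and unrestricted duration and Hamiltonian,
\[
F_1(r)=\frac{r^2T_2^2}4,\qquad
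\sup_N\frac{F_N(r)}N=\lim_{N\to\infty}\frac{F_N(r)}N=\frac{\nu(r)T_2^2}2 .
\]
\end{enumerate}
\item \emph{Any finite-dimensional sensor obeying (\ref{ldb}).} A finite $c$ with $F\le c\Sigma$ in all experiments exists if and only if (\ref{criterion}) has a solution vanishing on $\mathcal K$.
\end{itemize}

\section{Examples}

We start with fully polarized spins, $\gamma=0$ and no auxiliary system. The table lists the optimal information per spin, with the duration optimized and $N\to\infty$. The second row is the maximum of $t^2/(e^{2t}-1)$.
\begin{center}
\begin{tabular}{lc}
\hline
Allowed control & $F/(NT_2^2)$\\
\hline
Ramsey experiment on separate spins & $e^{-2}\approx0.135$\\
Entangled preparation and free precession \cite{Escher,UK} & $\approx0.162$\\
Any pulses on separate spins & $1/4$\\
Any pulses and couplings & $\frac12\ln2\approx0.347$\\
\hline
\end{tabular}
\end{center}
At the small polarizations of ordinary NMR the last two rows nearly coincide. Indeed, (\ref{ceiling}) gives $F_N(r)\le NF_1(r)\,[1+r^2/6+O(r^4)]$. No network of couplings or multiple-quantum sequence can then improve on the pulse (\ref{pulse}), applied to uncoupled spins, by more than this factor.

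For the next example let $\gamma$ be arbitrary and $\beta>0$. Let $N$ spins with no auxiliary system start in thermal equilibrium, $\rho_*=[(1+z_0Z)/2]^{\otimes N}$. In units of $k_BT$, the Zeeman energy supplied by the control is
\[
\mathcal W=\beta\int_0^\tau\tr\Big(i[H,\rho]\sum_kZ_k\Big)dt=\Sigma+S(\rho(\tau)\|\rho_*)\ge\Sigma .
\]
By (\ref{main}), a locally unbiased estimate with standard deviation $\delta\omega$ requires an absorbed energy of at least $2k_BT/(T_2\,\delta\omega)^2$, however many spins are used.

We can also bound the pulse energy $E=\int_0^\tau(u_x^2+u_y^2)/2\,dt$, the cost minimized in \cite{SL}. Suppose that $H$ consists of a common pulse and of couplings that commute with $\sum_kZ_k$. Then $\mathcal W=\beta\int\sum_k(u_xy_k-u_yx_k)\,dt$. The choice $L=x_kY_k-y_kX_k$ has $g=x_k^2+y_k^2$ and $q=2Rg$, so (\ref{key}) gives $\Pi_k\ge R(x_k^2+y_k^2)$. By the Cauchy--Schwarz inequality, $\Sigma\le\mathcal W\le\beta\sqrt{2NE\Sigma/R}$. Combining this with (\ref{main}),
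\begin{equation}\label{energy}
E\ge\frac F{N\beta^2T_2^3}.
\end{equation}
We do not claim that the constant in (\ref{energy}) is optimal.

The last case is a spin larger than $1/2$, where $G$ is the $z$-component of the spin and the only jump is $A=\sqrt{2R}\,G$. Under a pulse, its mean magnetization obeys (\ref{bloch}) with $\gamma=0$. Take unit eigenvectors $e_0,e_1,e_2$ of $G$ with distinct eigenvalues. Let $\psi=e_0+\epsilon e_1+\epsilon e_2$, $V_\epsilon=\psi e_0^\dagger$ and $\rho_\epsilon=\psi\psi^\dagger+\epsilon^4\,1$. Because the eigenvalues are distinct, there is a Hermitian $L_\epsilon$ on the span of these vectors with
\[
i[G,L_\epsilon]=\begin{pmatrix}0&\epsilon^{-1}&\epsilon^{-1}\\ \epsilon^{-1}&0&-\epsilon^{-2}\\ \epsilon^{-1}&-\epsilon^{-2}&0\end{pmatrix}.
\]
This matrix sends $\psi$ to $2e_0$, so $g=2$ and $q=O(1)$. Since $AV_\epsilon-V_\epsilon A=O(\epsilon)$, the estimate (\ref{small}) applies unchanged. By (\ref{realize}), suitably entangled ensembles of such spins, with an auxiliary system, gather information at a fixed rate per spin while producing entropy at an arbitrarily small rate. The law (\ref{main}) thus depends on the spins having two levels, and does not follow from the equations for the mean magnetization alone.

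\section{Conclusion}

We have determined the minimum entropy cost of a frequency measurement with independently relaxing spins $1/2$, and characterized the finite-dimensional sensors with local detailed balance for which this cost is positive. For pure dephasing, the cost fixes the ultimate sensitivity per shot of a large set of spins. The construction that reaches this sensitivity uses long times and fast many-spin operations. The exact value of $F_N$ for finite $N\ge2$, and the optimum under an amplitude bound as in \cite{SL}, remain open. The upper bounds apply to these problems as they stand, and provide benchmarks for numerical pulse design in NMR and quantum sensing.

\begin{thebibliography}{99}
\bibitem{ROPE} N. Khaneja, T. Reiss, B. Luy, S.J. Glaser, J. Magn. Reson. 162 (2003) 311.
\bibitem{CROP} N. Khaneja, B. Luy, S.J. Glaser, Proc. Natl. Acad. Sci. USA 100 (2003) 13162.
\bibitem{SL} D. Stefanatos, J.-S. Li, Constrained minimum-energy optimal control of the dissipative Bloch equations, arXiv:1001.4461.
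\bibitem{Huelga} S.F. Huelga, C. Macchiavello, T. Pellizzari, A.K. Ekert, M.B. Plenio, J.I. Cirac, Phys. Rev. Lett. 79 (1997) 3865.
\bibitem{Escher} B.M. Escher, R.L. de Matos Filho, L. Davidovich, Nat. Phys. 7 (2011) 406.
\bibitem{DCS} R. Demkowicz-Dobrza\'nski, J. Czajkowski, P. Sekatski, Phys. Rev. X 7 (2017) 041009.
\bibitem{ZZPJ} S. Zhou, M. Zhang, J. Preskill, L. Jiang, Nat. Commun. 9 (2018) 78.
\bibitem{Chu} Y. Chu, J. Cai, Thermodynamic principle for quantum metrology, arXiv:2203.05688.
\bibitem{YH} K. Yoshimura, R. Hamazaki, Dissipation-sensitivity trade-off in dissipative bosonic systems, arXiv:2610.01112.
\bibitem{PAE} K. Ptaszy\'nski, T. Aslyamov, M. Esposito, Phys. Rev. Lett. 133 (2024) 227101.
\bibitem{Zhou} S. Zhou, Limits of noisy quantum metrology with restricted quantum controls, arXiv:2402.18765.
\bibitem{Hecht} M. Hecht, K. Saurav, E. Vlachos, D.A. Lidar, E.M. Levenson-Falk, Beating the Ramsey limit on sensing with deterministic qubit control, arXiv:2408.15926.
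\bibitem{Tamer} U. Tamer, S. Zeytino\u{g}lu, \"O.E. M\"ustecapl{\i}o\u{g}lu, Optimal control for duty-cycle-limited interferometry with single-NV centers, arXiv:2609.21501.
\bibitem{BC} S.L. Braunstein, C.M. Caves, Phys. Rev. Lett. 72 (1994) 3439.
\bibitem{Spohn} H. Spohn, J. Math. Phys. 19 (1978) 1227.
\bibitem{SST} N. Shiraishi, K. Saito, H. Tasaki, Phys. Rev. Lett. 117 (2016) 190601.
\bibitem{VS} T. Van Vu, K. Saito, Thermodynamics of precision in Markovian open quantum dynamics, arXiv:2111.04599.
\bibitem{WL} K. Wan, R. Lasenby, Phys. Rev. Research 4 (2022) 033092.
\bibitem{UK} D. Ulam-Orgikh, M. Kitagawa, Phys. Rev. A 64 (2001) 052106.
\bibitem{ZJ} S. Zhou, L. Jiang, PRX Quantum 2 (2021) 010343.
\bibitem{BGH} M. Ben-Or, D. Gottesman, A. Hassidim, Quantum refrigerator, arXiv:1301.1995.
\bibitem{SV} L.J. Schulman, U.V. Vazirani, in: Proc. 31st ACM Symposium on Theory of Computing, 1999, p. 322.
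\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
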